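# Functional large and moderate deviations for an estimator of the mean density of random closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the "Minkowski content"-based estimator of the mean density of a germ-grain model of dimension $0<n<d$, large and moderate deviation principles are known at finitely many points. Under the same regularity assumptions, we prove them for the whole graph of the error, in the Hausdorff metric, on a compact window where the density is positive. If the speed dominates the metric entropy of the window, the rate function is a sum of pointwise rates over spikes, and a non-overlap condition on the grains is necessary and sufficient for this. If speed and entropy are comparable, we assume in addition that the grains have no preferred tangent direction. The error then fills a deterministic region, and the entropy is subtracted from the cost of each spike. At finitely many points we remove the non-overlap condition. We also obtain uniform strong consistency and, when the bias is small enough, simultaneous confidence bands. The bandwidth condition and the width of the bands are sharp under the two geometric conditions.

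**MSC 2020 subject classifications:** 60F10, 60D05, 62G15, 62G20.

**Keywords and phrases:** Minkowski content, large deviations, moderate deviations, random closed sets, Hausdorff metric, confidence bands.

## 1. Introduction

Let $\Theta_n$ be a random closed set in $\mathbb R^d$ of integer Hausdorff dimension $0<n<d$, such as a system of fibres or surfaces. Its *mean density* $\lambda$ is the Lebesgue density, when it exists, of the measure $A\mapsto\mathbb E[\mathcal H^n(\Theta_n\cap A)]$. Without stationarity, $\lambda$ must be estimated locally. Put $k:=d-n$ and let $b_k$ be the volume of the unit ball of $\mathbb R^k$. Given independent copies $\Theta_n^{(1)},\dots,\Theta_n^{(N)}$ and a bandwidth $r_N$, the *"Minkowski content"-based estimator* (see [18]) is

$$\widehat\lambda_N(x):=\frac1{w_N}\sum_{i=1}^N\mathbf 1\{\Theta_n^{(i)}\cap B_{r_N}(x)\ne\emptyset\},\qquad w_N:=Nb_kr_N^k. \tag{1}$$

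Camerlenghi, Macci and Villa [3] proved large and moderate deviation principles for the values of (1) at finitely many fixed points. They assumed a non-overlap condition on translates of the grains, their condition (24), and they derived strong consistency and confidence ellipsoids at these points. They also suggested passing to the entire function by a projective limit. That gives only the topology of pointwise convergence, which does not control the maximal error. Later work treats kernel-type estimators for Boolean models [6] and estimation from a single observation [4]. We know of no result on the deviations of (1) over a continuum of points.

In this paper we find the deviations of the whole function on a compact window $W$ where $\lambda>0$, under the regularity assumptions (A1)–(A3) used in [3]. Let the speed $v_N$ be either $w_N$ (large deviations) or of smaller order (moderate deviations). Let $D_N$ be the closed region between zero and the graph of $\sqrt{w_N/v_N}\,(\widehat\lambda_N-\mathbb E\widehat\lambda_N)$. Suppose that every nonempty open part of $W$ has $e^{v_N(\kappa+o(1))}$ points that can be distinguished at scale $r_N$, where $0\le\kappa<\infty$. Our main result, Theorem 12, is a large deviation principle for $D_N$ in the Hausdorff metric, with rate function

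$$\mathcal J(G)=\sum_{x\in W}\Big[\big(I(x,G^+(x))-\kappa\big)_++\big(I(x,G^-(x))-\kappa\big)_+\Big]\quad\text{if }G\supseteq\{I\le\kappa\}, \tag{2}$$

and $\mathcal J(G)=\infty$ otherwise. Here $I$ is the pointwise rate function, and $G^\pm(x)$ are the top and bottom of $G$ over $x$. For $\kappa=0$ the principle holds if and only if the non-overlap condition holds on $W$. For $\kappa>0$ we also assume that no fixed direction is tangent to a positive portion of the grains. Spheres and isotropically rotated grains satisfy both conditions. The principles of [3] are the case of a finite $W$.

We obtain three further results.

* At finitely many points we identify the rate function without the non-overlap condition (Proposition 11).
* The estimator is uniformly strongly consistent if $Nr_N^k/\log N\to\infty$. Under the two geometric conditions, on the closure of an open set, it is not uniformly consistent if this ratio has a positive finite limit (Corollaries 13 and 14).
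* Under a bias condition we give explicit confidence bands. Under the two geometric conditions we find their exact error exponent (Theorem 15). For smooth models the bias condition allows the optimal order of bandwidth used in [3, 5].

For ordinary density estimation ($n=0$) much is known: the exact uniform rate [16], the behaviour at logarithmic bandwidths [7, 17], deviations of the uniform error [13, 15], and bands of logarithmic level [14]. There, Poissonized counts in disjoint balls are independent. This is not so for $n>0$, since one grain crosses many distant balls. We replace independence by a second moment estimate combined with concentration, a device that goes back to Frieze [10]. The use of hypographs and epigraphs when uniform convergence fails is borrowed from the weak convergence theory of [2]. A rate function of a shape similar to (2) has recently been found for rescaled clouds of independent points [19].

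Section 2 collects preliminaries. Section 3 proves the principle for general Bernoulli fields, and Section 4 applies it to the estimator (1).

## 2. Preliminaries

Balls $B_r(x)$ are closed, $A_{\oplus r}$ is the closed $r$-neighbourhood of $A$, and $|A|$ is its Lebesgue measure. A set is *$r$-separated* if its mutual distances exceed $r$. We write $\mathcal N(U,r)$ for the largest cardinality of an $r$-separated subset of $U$. An $hr$-separated subset of a ball of radius $r$ has at most $(1+2/h)^d$ points, so

$$\mathcal N(U,hr)\le(1+2/h)^d\,\mathcal N(U,r). \tag{3}$$

### 2.1. Large deviations

We follow the terminology of [8] and write LDP for large deviation principle. Probabilities $p_N$ are *superexponentially small* if $v_N^{-1}\log p_N\to-\infty$. We use two standard criteria.

* Let $Z_N$ be $\mathbb R^m$-valued. If $v_N^{-1}\log\mathbb Ee^{v_N\gamma\cdot Z_N}$ converges to a finite differentiable function $\Lambda(\gamma)$ on $\mathbb R^m$, then $Z_N$ satisfies the LDP with the Legendre transform $\Lambda^*$ as good rate function (Gärtner–Ellis, [8, Theorem 2.3.6]).
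* Let $Z_N$ be exponentially tight in a metric space. Suppose that, for every $z$, the upper and lower limits of $v_N^{-1}\log\mathbb P(\operatorname{dist}(Z_N,z)<\delta)$ both tend to $-\mathcal J(z)$ as $\delta\downarrow0$. Then the LDP holds with good rate function $\mathcal J$ [8, Theorem 4.1.11 and Lemma 1.2.18].

We also need a form of Talagrand's inequality.

**Theorem 1** ([11, Theorems 1.1 and 1.2]). *Let $F$ be finite, and let $(\zeta_{i,p})_{p\in F}$, $i\le N$, be independent random vectors with centred coordinates in $[-1,1]$. Put $M:=\max_p\sum_i\zeta_{i,p}$ and $V:=\max_p\operatorname{Var}\sum_i\zeta_{i,p}$. Then, for $u>0$,*
$$\mathbb P(|M-\mathbb EM|\ge u)\le2\exp\Big(-\frac{u^2}{2V+4\mathbb EM+3u}\Big).$$

### 2.2. Random closed sets

Let $\Theta_n=\bigcup_{(y,s)\in\Psi}(y+Z(s))$. Here $\Psi$ is a simple marked point process in $\mathbb R^d$ with mark space $\mathbf K$, and each grain $Z(s)$ contains the origin. The intensity measure of $\Psi$ is $f(y,s)\,dy\,Q(ds)$, and its second factorial moment measure is $g(x,s,y,t)\,dx\,dy\,Q_{[2]}(ds,dt)$. The following assumptions are those of [3, 18], less a continuity condition on $g$ that we do not need.

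**(A1)** Each $Z(s)$ is compact and countably $\mathcal H^n$-rectifiable. There are closed sets $\Xi(s)\supseteq Z(s)$ and a constant $c_0>0$ such that $\int\mathcal H^n(\Xi(s))Q(ds)<\infty$ and $\mathcal H^n(\Xi(s)\cap B_r(z))\ge c_0r^n$ for $z\in Z(s)$, $0<r<1$.

**(A2)** Each $f(\cdot,s)$ is continuous $\mathcal H^n$-a.e. For every compact $K$ we have $f(\cdot,s)\le\xi_K(s)$ on $K_{\oplus\operatorname{diam}Z(s)}$, where $\int\mathcal H^n(\Xi(s))\xi_K(s)Q(ds)<\infty$.

**(A3)** For every compact $K$ and $a\in\mathbb R^d$ we have $g(x,s,y,t)\le\xi_{a,K}(s,y,t)$ for $x\in K_{\oplus\operatorname{diam}Z(s)}$ and $y\in(a-Z(t))_{\oplus1}$, where $\int\mathcal H^n(\Xi(s))\xi_{a,K}(s,y,t)\,dy\,Q_{[2]}(ds,dt)<\infty$.

Put

$$\lambda_2(x,x'):=\int_{\mathbf K}\int_{(x-Z(s))\cap(x'-Z(s))}f(y,s)\,\mathcal H^n(dy)\,Q(ds),\qquad\lambda(x):=\lambda_2(x,x).$$

By [18, Proposition 5], $\lambda$ is a version of the mean density, and we always use this version.

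**Lemma 2.** *Let $Z$ be compact and countably $\mathcal H^n$-rectifiable. Let $\Xi$ be closed, with $\mathcal H^n(\Xi)<\infty$, and suppose that the lower bound in (A1) holds at the points of $Z$. Then:*

(a) *$|Z_{\oplus r}|\le C\,\mathcal H^n(\Xi)\,r^k$ for $r<1$, where $C=C(d,n,c_0)$;*

(b) *Lebesgue measure on $Z_{\oplus r}$, divided by $b_kr^k$, converges weakly to $\mathcal H^n|_Z$ as $r\downarrow0$;*

(c) *$|Z_{\oplus ar}|\le a^d|Z_{\oplus r}|$ for $a\ge1$.*

Parts (a) and (b) are [18, Remark 4 and Theorem 2]; see also [1, Theorem 2.104]. Part (c) is due to Kneser [12]. For finite $Z$ it follows by dilating each Voronoi cell about its centre, and the general case follows by approximation. The lemma applies to compact subsets of a grain and to finite unions of translates of a reflected grain.

## 3. General results for Bernoulli fields

Let $W\subset\mathbb R^d$ be compact and nonempty. For each $N$, let $Y_{1,N},\dots,Y_{N,N}$ be independent copies of a jointly measurable field $Y_N:W\to\{0,1\}$, on a complete probability space. Let $r_N\to0$, $w_N\to\infty$ and $w_N/N\to0$.

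The speed $v_N\to\infty$ is of one of two kinds. Either $v_N=w_N$, and we set $\theta:=1$; or $v_N/w_N\to0$, and we set $\theta:=0$. We may assume that $\theta_N:=\sqrt{v_N/w_N}\le1$. Define

$$X_N(x):=\frac1{\sqrt{v_Nw_N}}\sum_{i=1}^N\big(Y_{i,N}(x)-\mathbb EY_N(x)\big).$$

We consider four conditions. Open subsets of $W$ are always relatively open.

**(B1)** $\frac N{w_N}\mathbb P(Y_N(x)=1)\to\lambda(x)$ uniformly on $W$, where $\lambda$ is continuous and positive.

**(B2)** For some $A$, all large $N$, all $x\in W$ and all $0<h\le1/2$,
$$\tfrac N{w_N}\,\mathbb P\big(Y_N\text{ is not constant on }W\cap B_{hr_N}(x)\big)\le Ah.$$

**(B3)** For some $\kappa\in[0,\infty)$ and every nonempty open $U\subseteq W$, we have $v_N^{-1}\log\mathcal N(U,r_N)\to\kappa$.

**(B4)** There are $\ell_N\ge r_N$ with $\ell_N\to0$ such that
$$\sup_{|x-x'|>\ell_N}\tfrac N{w_N}\,\mathbb P(Y_N(x)=Y_N(x')=1)\to0,\qquad\sup_x\log\mathcal N(W\cap B_{\ell_N}(x),r_N)=o(v_N).$$

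If $\kappa>0$, then $W$ has no isolated points.

We give $W\times\mathbb R$ the metric $\max(|x-x'|,|y-y'|)$. Let $\mathcal G$ consist of the compact sets $G\subset W\times\mathbb R$ whose section over each $x\in W$ is an interval $[G^-(x),G^+(x)]$ containing $0$, with $G^-(x)G^+(x)=0$ if $x$ is isolated. This class is closed for the Hausdorff metric $d_H$, so its uniformly bounded closed subsets are compact. We study

$$D_N:=\text{closure of }\{(x,tX_N(x)):x\in W,\ 0\le t\le1\}\in\mathcal G,$$

which is measurable by the projection theorem.

Let $\psi(t):=e^t-1-t$ if $\theta=1$, and $\psi(t):=t^2/2$ if $\theta=0$. Put

$$I(x,y):=\sup_{t\in\mathbb R}\{ty-\lambda(x)\psi(t)\}=\begin{cases}(\lambda(x)+y)\log\big(1+y/\lambda(x)\big)-y&\text{if }\theta=1,\\ y^2/(2\lambda(x))&\text{if }\theta=0,\end{cases}$$

where $I(x,y)=\infty$ if $\theta=1$ and $y<-\lambda(x)$. The function $I$ is lower semicontinuous, and it is continuous on $\{\theta y>-\lambda(x)\}$. It is convex in $y$ and, where finite, strictly increasing in $|y|$ on each half-line. Moreover $I(x,-y)\ge I(x,y)$ for $y\ge0$. Finally,

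$$G_\kappa:=\{I\le\kappa\}=\{(x,y):\beta^-(x)\le y\le\beta^+(x)\}$$

for continuous functions $\beta^-\le0\le\beta^+$.

**Theorem 3.** *Under (B1)–(B4), $D_N$ satisfies the LDP in $(\mathcal G,d_H)$ with speed $v_N$ and the good rate function $\mathcal J$ in (2). In particular, $d_H(D_N,G_\kappa)\to0$ in probability.*

If $W$ has $m$ points, then (B2) and (B3) are automatic, $\kappa=0$, and $\mathcal G$ is $\mathbb R^m$. In this case Theorem 3 reduces to [3, Theorems 6 and 8].

We prepare the proof with three lemmas and two propositions. Conditions (B1)–(B3) are in force throughout, and (B4) is mentioned when it is used. We often omit the index $N$ from $v,w,r,\ell,X,Y$.

If $\zeta$ is a function of $Y$, with copies $\zeta_i$, write $\langle\zeta\rangle:=(vw)^{-1/2}\sum_i(\zeta_i-\mathbb E\zeta)$. We say that $\zeta$ has *size at most $a$* if $|\zeta|\le1$ and $N\mathbb P(\zeta\ne0)\le aw$.

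**Lemma 4.** (a) *If $\zeta$ has size at most $a$, then $\mathbb Ee^{tv\langle\zeta\rangle}\le\exp(avt^2e^{|t|\theta_N})$ for all real $t$.*

(b) *Let $\sigma=\pm1$, and let $M$ be the maximum of $\sigma\langle\zeta\rangle$ over finitely many $[0,1]$-valued $\zeta$ of size at most $a$. If $\mathbb EM\le a$ and $0<u\le a$, then $\mathbb P(|M-\mathbb EM|\ge u)\le2e^{-vu^2/(9a)}$.*

*Proof.* For (a), apply the bound
$$\log\mathbb Ee^{u(\zeta-\mathbb E\zeta)}\le\mathbb E[e^{u\zeta}-1-u\zeta]\le\mathbb P(\zeta\ne0)\,u^2e^{|u|}$$
with $u=t\theta_N$. For (b), apply Theorem 1 to $\sqrt{vw}\,M$, using $V\le aw$ and $\sqrt{vw}\le w$. ∎

For $y\ne0$, we write $X\succeq y$ to mean $X\ge y$ if $y>0$, and $X\le y$ if $y<0$. A family $(x_j,y_j)_{j\le m}$ with all $y_j\neq0$ is *admissible* if $|x_j-x_l|>\ell$ whenever $j\ne l$ and $y_jy_l>0$.

**Lemma 5.** *For fixed $\gamma\in\mathbb R^m$, uniformly in $x_1,\dots,x_m\in W$,*

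$$\frac1v\log\mathbb E\exp\Big(v\sum_j\gamma_jX(x_j)\Big)=\frac Nw\,\mathbb E\,\psi\Big(\sum_j\gamma_jY(x_j)\Big)+o(1). \tag{4}$$

*If (B4) holds, or if $m=1$, the following bounds also hold.*

(a) *For compact $C\subset(W\times(\mathbb R\setminus\{0\}))^m$, with the supremum taken over admissible families in $C$,*
$$\limsup_N\frac1v\log\sup\mathbb P\big(X(x_j)\succeq y_j\ \forall j\big)\le-\min_C\sum_jI(x_j,y_j).$$

(b) *For compact $C\subseteq W^m$, $y\in\mathbb R^m$ and $\varepsilon>0$, with the infimum taken over points of $C$ whose components have mutual distances exceeding $\ell$,*
$$\liminf_N\frac1v\log\inf\mathbb P\big(|X(x_j)-y_j|<\varepsilon\ \forall j\big)\ge-\sup_C\sum_jI(x_j,y_j).$$

*Proof.* Put $\xi:=\sum_j\gamma_jY(x_j)$. The left side of (4) equals $\frac Nv(\log\mathbb Ee^{\theta_N\xi}-\theta_N\mathbb E\xi)$. Since $\mathbb Ee^{\theta_N\xi}-1=O(\theta_Nw/N)$, this is
$$\frac Nw\,\mathbb E\big[\theta_N^{-2}(e^{\theta_N\xi}-1-\theta_N\xi)\big]+O(w/N).$$
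The variable $\xi$ is bounded and $\mathbb P(\xi\neq0)=O(w/N)$, so (4) follows.

By compactness, it suffices to prove (a) and (b) along subsequences on which the families converge. Denote the limits by $x_j,y_j$.

In case (b), condition (B4) shows that two of the Bernoulli variables equal $1$ with probability $o(w/N)$. Hence (4) tends to $\sum_j\lambda(x_j)\psi(\gamma_j)$, and the Gärtner–Ellis theorem applies.

In case (a), take $\gamma_j$ of the sign of $y_j$. For $ab\le0$ we have $\psi(a+b)\le\psi(a)+\psi(b)$, because the difference of the two sides is $(e^a-1)(e^b-1)$ or $ab$. Split $\xi$ into its positive and negative terms and use (B4) within each group. The upper limit of (4) is then at most $\sum_j\lambda(x_j)\psi(\gamma_j)$. Apply Markov's inequality and optimize over $\gamma$. ∎

Let $\omega_N(\eta):=\sup\{|X(x)-X(x')|:|x-x'|\le\eta r\}$.

**Lemma 6.** *For every $\varepsilon>0$, $\lim_{\eta\downarrow0}\limsup_Nv^{-1}\log\mathbb P(\omega_N(\eta)>\varepsilon)=-\infty$.*

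*Proof.* Fix $\tau>0$. Choose $\eta\le1/2$ with $2A\eta\tau^2e^{2\tau}\le1$ and $2A\eta\le\varepsilon$. Define the integer $J\ge0$ by $2^{-J}\le\theta_N<2^{1-J}$.

Fix $x_0\in W$ and put $B:=W\cap B_{\eta r}(x_0)$. Let $P_0:=\{x_0\}$. For $1\le j\le J$, let $P_j$ be a maximal $2^{-j}\eta r$-separated subset of $B$, so that $\#P_j\le(1+2^{j+1})^d$.

To each $z\in P_j$, $j\ge1$, attach the variable $Y(z)-Y(z')$, where $z'$ is a nearest point of $P_{j-1}$. To each $z\in P_J$ attach also the indicator $\zeta_z$ that $Y$ is not constant on $W\cap B_{2^{-J}\eta r}(z)$. By (B2), every variable $\zeta$ attached at level $j$ has size at most $2A\eta2^{-j}$. Lemma 4(a) with $t=\pm\tau2^{j/2}$, for which $|t|\theta_N\le2\tau$, gives
$$\mathbb P\big(|\langle\zeta\rangle|>\varepsilon2^{-j/4}\big)\le2\exp\big(-v(\tau\varepsilon2^{j/4}-1)\big).$$
Once $v\tau\varepsilon\ge1$, the sum of these probabilities over all attached variables is at most $C_de^{-v(\tau\varepsilon-1)}$.

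Suppose that none of these events occurs. If $x\in B$ and $z$ is a nearest point of $P_J$, then $|Y(x)-Y(z)|\le\zeta_z$. Therefore
$$|X(x)-X(z)|\le\langle\zeta_z\rangle+\frac{2N\mathbb E\zeta_z}{\sqrt{vw}}\le\varepsilon+\frac{2A\eta2^{-J}}{\theta_N}\le2\varepsilon.$$
Following the chain from $z$ to $x_0$ gives $|X(x)-X(x_0)|\le2\varepsilon+\varepsilon\sum_{j\ge1}2^{-j/4}\le8\varepsilon$.

Now let $x_0$ range over a maximal $\eta r/2$-separated subset of $W$. By (3) and (B3),
$$\limsup_Nv^{-1}\log\mathbb P(\omega_N(\eta/2)>16\varepsilon)\le\kappa+1-\tau\varepsilon.$$
Since $\tau$ is arbitrary and $\omega_N$ is increasing in $\eta$, the lemma follows. ∎

**Proposition 7.** *Let $C_1,\dots,C_m$ be compact sets, each contained in $W\times(0,\infty)$ or in $W\times(-\infty,0)$. Suppose that sets on the same side have disjoint projections on $W$. If (B4) holds, or if $m=1$, then*
$$\limsup_N\frac1v\log\mathbb P(D_N\cap C_j\ne\emptyset\ \forall j)\le m\kappa-\sum_j\min_{C_j}I.$$

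*Proof.* Take $\varepsilon$ so small that the sets $C_j':=(C_j)_{\oplus2\varepsilon}$ also satisfy the hypotheses. Let $P$ be a maximal $\eta r$-separated subset of $W$.

Suppose that $\eta r\le\varepsilon$, $\omega_N(\eta)\le\varepsilon$, and $D_N$ meets $C_j$. Then there is $z_j\in P$ such that $X(z_j)\succeq y_j$, where $y_j$ is the number of smallest modulus with $(z_j,y_j)\in C_j'$. For large $N$, all families $(z_j,y_j)_{j\le m}$ of this form are admissible, and there are at most $e^{v(m\kappa+o(1))}$ of them.

Apply Lemma 5(a) and a union bound. Then let $\eta\downarrow0$, using Lemma 6, and let $\varepsilon\downarrow0$, using the lower semicontinuity of $I$. ∎

When (B4) holds, we fix a maximal $\ell$-separated subset $T_N$ of $W$. For every nonempty open $U\subseteq W$,

$$\#(T_N\cap U)=e^{v(\kappa+o(1))}. \tag{5}$$

The upper bound follows from $\ell\ge r$. For the lower bound, take a nonempty open $U'$ with closure in $U$. For large $N$ it is covered by the balls $B_\ell(z)$, $z\in T_N\cap U$. By (B4), each of these contains at most $e^{o(v)}$ points of an $r$-separated subset of $W$.

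The next result explains why $\mathcal J$ is infinite on sets that do not contain $G_\kappa$.

**Proposition 8.** *Under (B4), for every $\delta>0$, $\mathbb P(G_\kappa\not\subseteq(D_N)_{\oplus\delta})$ is superexponentially small.*

*Proof.* We may assume $\kappa>0$. The points $(x,y)$ with $0<I(x,y)<\kappa$ and $\theta y>-\lambda(x)$ are dense in $G_\kappa$. Fix such a point, and let $\sigma$ be the sign of $y$. Let $U$ be an open neighbourhood of $x$ on which $I(\cdot,y)<\kappa$ and $\theta y>-\lambda$. By compactness of $G_\kappa$, it suffices to show that

$$\mathbb P\big(\sup\nolimits_U\sigma X\le|y|-3\varepsilon\big)\text{ is superexponentially small for every }\varepsilon\in(0,1). \tag{6}$$

Fix an integer $q$. Since $W$ has no isolated points, there are nonempty open sets $U_1,\dots,U_q\subset U$ at positive mutual distances. Put $M_l:=\max_{T_N\cap U_l}\sigma X$.

*Step 1: for every $\varepsilon>0$, $\mathbb P(M_l>|y|-\varepsilon)\ge e^{-o(v)}$.* Pick $x_l\in U_l$, put $i:=I(x_l,y)$, and take $0<c<\kappa-i$. Choose $0<\varepsilon'<\min(\varepsilon,|y|)$ and an open set $V$ with $x_l\in V\subseteq U_l$ such that
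$$I(z,y)\le i+c,\qquad I(z,y-\sigma\varepsilon')\ge i-c\qquad(z\in\overline V).$$
Let $\nu$ count the $z\in T_N\cap V$ with $|X(z)-y|<\varepsilon'$. By Lemma 5 and (5),
$$\mathbb E\nu\ge e^{v(\kappa-i-c+o(1))}\to\infty,\qquad\mathbb E[\nu(\nu-1)]\le e^{2v(\kappa-i+c+o(1))}.$$
Hence $\mathbb P(\nu>0)\ge(\mathbb E\nu)^2/\mathbb E\nu^2\ge e^{-v(4c+o(1))}$, and $c$ is arbitrarily small.

*Step 2: $\liminf_N\mathbb EM_l\ge|y|$.* Put $a:=\kappa+e(\max_W\lambda+1)+2$, which does not depend on $q$. By Jensen's inequality and Lemma 4(a), for large $N$,
$$\mathbb EM_l\le v^{-1}\log\sum_{z\in T_N\cap U_l}\mathbb Ee^{v\sigma X(z)}\le a-1.$$
Suppose that $\mathbb EM_l\le|y|-2\varepsilon$ along a subsequence, for some $\varepsilon\in(0,1)$. Then Lemma 4(b) gives $\mathbb P(M_l>|y|-\varepsilon)\le2e^{-v\varepsilon^2/(9a)}$, contradicting Step 1.

*Step 3: combining the $q$ maxima.* For $\mathbf z\in\prod_l(T_N\cap U_l)$, write
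$$\sum_lY(z_l)=\max_lY(z_l)+q\,\zeta_{\mathbf z}.$$
Put $M^*:=\max_{\mathbf z}\sigma\langle\max_lY(z_l)\rangle$ and $R:=\max_{\mathbf z}|\langle\zeta_{\mathbf z}\rangle|$. Then $|M^*-\sum_lM_l|\le qR$.

By (B4), the variables $\zeta_{\mathbf z}$ have size $o(1)$, uniformly in $\mathbf z$. Lemma 4(a) gives $\mathbb Ee^{tvR}\le e^{v(q\kappa+o(1))}$ for every fixed $t>0$. Thus $\mathbb ER\to0$, and $\mathbb P(R>\varepsilon)$ is superexponentially small. By Step 2, $q|y|-o(1)\le\mathbb EM^*\le qa$.

For large $N$, the event in (6) and $R\le\varepsilon$ together imply
$$M^*\le q(|y|-2\varepsilon)\le\mathbb EM^*-q\varepsilon.$$
The variables $\max_lY(z_l)$ have size at most $qa$. By Lemma 4(b), this event has probability at most $2e^{-vq\varepsilon^2/(9a)}$. Since $q$ is arbitrary, (6) follows. ∎

*Proof of Theorem 3.* Proposition 7 applied to $W\times\{u\}$ and to $W\times\{-u\}$, with $u\to\infty$, gives exponential tightness. It remains to estimate the probabilities of small balls around each $G\in\mathcal G$.

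*Upper bound.* If $G\not\supseteq G_\kappa$, apply Proposition 8. Otherwise, choose finitely many distinct points $(x_j,y_j)$ of the form $(x,G^\pm(x))$ with $I(x_j,y_j)>\kappa$. If $d_H(D_N,G)<\delta$, then $D_N$ meets the $\delta$-ball around each of them. Proposition 7, followed by $\delta\downarrow0$, gives the bound $-\sum_j(I(x_j,y_j)-\kappa)$. The infimum of these bounds is $-\mathcal J(G)$.

*Lower bound.* Let $\mathcal J(G)<\infty$ and $\delta>0$.

*Step 1: reduction to finitely many spikes.* By lower semicontinuity and compactness, for every $\alpha>0$,
$$c_\alpha:=\min_{x\in W,\ \sigma=\pm}I(x,\beta^\sigma(x)+\sigma\alpha)-\kappa>0.$$
So only finitely many pairs $(x,\sigma)$ satisfy $|G^\sigma(x)|>|\beta^\sigma(x)|+\delta$. Move the corresponding points $(x,G^\sigma(x))$ slightly towards $W\times\{0\}$. If two of them lie over the same $x$, then $x$ is not isolated, and we move one of them to a nearby base point.

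This gives $m\ge0$ points $(x_j,y_j)$, with distinct $x_j$ and with signs $\sigma_j$, such that
$$\theta y_j>-\lambda(x_j),\qquad|y_j|>|\beta^{\sigma_j}(x_j)|,\qquad S:=\sum_jI(x_j,y_j)\le m\kappa+\mathcal J(G)+\delta.$$
Moreover $d_H(G,G')\le2\delta$, where $G'$ is the union of $G_\kappa$ and the segments from $(x_j,0)$ to $(x_j,y_j)$.

*Step 2: choice of parameters.* Fix $\alpha\in(0,\delta)$ with $|y_j|>|\beta^{\sigma_j}(x_j)|+3\alpha$ for all $j$. Then fix $c\in(0,\delta)$ with $4c\le c_\alpha$ and $I(x_j,y_j+\sigma_j\alpha)\ge I(x_j,y_j)+4c$ for all $j$.

Choose $\varepsilon\in(0,\alpha)$ and disjoint compact neighbourhoods $V_j\subseteq B_\alpha(x_j)$ of $x_j$ in $W$, so small that for all $z_j\in V_j$ and all $l$,

$$|\beta^{\sigma_l}(z_l)|<|y_l|-2\alpha,\qquad\sum_jI(z_j,y_j)\le S+c,\qquad\sum_jI(z_j,y_j-\sigma_j\varepsilon)\ge S-c, \tag{7}$$

$$I(z_l,y_l+\sigma_l\alpha)+\sum_{j\ne l}I(z_j,y_j-\sigma_j\varepsilon)\ge S+3c. \tag{8}$$

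Let $U_j$ be an open neighbourhood of $x_j$ whose closure lies in the interior of $V_j$ relative to $W$. By Lemma 6, choose $\eta<1$ such that $\limsup_Nv^{-1}\log\mathbb P(\omega_N(\eta)>\alpha)<-S-\delta$. Extend $T_N$ to a maximal $\eta r$-separated subset $T_N'$ of $W$.

*Step 3: spikes at prescribed positions.* For $\mathbf z\in\prod_j(T_N\cap U_j)$, define the barriers
$$\beta^\sigma_{\mathbf z}(t):=\begin{cases}y_j+\sigma\alpha&\text{if }\sigma=\sigma_j\text{ and }|t-z_j|\le\ell\text{ for some }j,\\ \beta^\sigma(t)+\sigma\alpha&\text{otherwise.}\end{cases}$$
Let $A_{\mathbf z}:=\{|X(z_j)-y_j|<\varepsilon\ \forall j\}$ and
$$E_{\mathbf z}:=A_{\mathbf z}\cap\{\beta^-_{\mathbf z}<X<\beta^+_{\mathbf z}\text{ on }T_N'\}.$$
The following estimates are uniform in $\mathbf z$. By Lemma 5(b) and (7), $\mathbb P(A_{\mathbf z})\ge e^{-v(S+c+o(1))}$. On $A_{\mathbf z}\setminus E_{\mathbf z}$ we have $X(t)\succeq\beta^\sigma_{\mathbf z}(t)$ for some $t\in T_N'$ and some $\sigma$. There are two cases.

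* Suppose $\sigma=\sigma_l$ and $|t-z_l|\le\ell$. By (3) and (B4) there are $e^{o(v)}$ such $t$. The point $(t,y_l+\sigma_l\alpha)$ and the points $(z_j,y_j-\sigma_j\varepsilon)$, $j\ne l$, form an admissible family. By Lemma 5(a) and (8), each such $t$ contributes at most $e^{-v(S+3c+o(1))}$.
* Otherwise, the point $(t,\beta^\sigma(t)+\sigma\alpha)$ and all the points $(z_j,y_j-\sigma_j\varepsilon)$ form an admissible family. There are at most $e^{v(\kappa+o(1))}$ such pairs $(t,\sigma)$. By Lemma 5(a) and (7), each contributes at most $e^{-v(S-c+\kappa+4c+o(1))}$.

Thus $\mathbb P(A_{\mathbf z}\setminus E_{\mathbf z})\le e^{-v(S+3c+o(1))}$, and so $\mathbb P(E_{\mathbf z})\ge e^{-v(S+c+o(1))}$.

*Step 4: summation over positions.* For large $N$, the events $E_{\mathbf z}$ are pairwise disjoint. Indeed, if $z_j'\ne z_j$, then $z_j'$ is at distance more than $\ell$ from every $z_l$. By (7), on $E_{\mathbf z}$ we have
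$$\sigma_jX(z_j')<|\beta^{\sigma_j}(z_j')|+\alpha<|y_j|-\alpha,$$
which is impossible on $E_{\mathbf z'}$. By (5),
$$\mathbb P\Big(\bigcup_{\mathbf z}E_{\mathbf z}\Big)\ge e^{-v(S-m\kappa+c+o(1))}.$$

This bound is unchanged if we intersect the union with $\{\omega_N(\eta)\le\alpha\}$ and $\{G_\kappa\subseteq(D_N)_{\oplus\delta}\}$, by the choice of $\eta$ and Proposition 8. On the resulting event, for large $N$, we have $D_N\subseteq G'_{\oplus2\alpha}$ and $G'\subseteq(D_N)_{\oplus\delta}$. Therefore
$$\liminf_Nv^{-1}\log\mathbb P(d_H(D_N,G)\le4\delta)\ge-\mathcal J(G)-2\delta.$$
This proves the LDP. The last assertion holds because the good rate function $\mathcal J$ vanishes only at $G_\kappa$. ∎

## 4. Applications in Stochastic Geometry

Throughout this section we assume that (A1)–(A3) hold, that $r_N\to0$ and $w_N=Nb_kr_N^k\to\infty$, and that $\lambda>0$ on the compact set $W$. We take $Y_N(x):=\mathbf 1\{x\in(\Theta_n)_{\oplus r_N}\}$, so that

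$$X_N=\sqrt{w_N/v_N}\,\big(\widehat\lambda_N-\mathbb E\widehat\lambda_N\big).$$

The speed is of one of the two kinds in Section 3, and $\|\cdot\|_W$ is the supremum norm on $W$.

### 4.1. Deviations and uniform consistency of the estimator

We use two geometric conditions.

**(O)** $\lambda_2(x,x')=0$ for all distinct $x,x'\in W$.

**(T)** For every unit vector $u$ and $Q$-a.e. $s$, the approximate tangent space of $Z(s)$ at $\mathcal H^n$-almost every point does not contain $u$.

Condition (O) holds whenever condition (24) of [3] holds for all pairs of points of $W$.

**Remark 9.** Both conditions hold for spheres with any radius distribution. They also hold if $Z(s)=\vartheta Z_0$, where under $Q$ the rotation $\vartheta$ is uniform and independent of $Z_0$. The intensity $f$ may still depend on position and mark.

For (T), apply Fubini's theorem, since $\vartheta^{-1}u$ lies in a fixed $n$-plane with probability zero. For (O), let $h\neq0$. The mean over $\vartheta$ of $\mathcal H^n(\vartheta Z_0\cap(\vartheta Z_0+h))$ is $\int_{Z_0}\rho_z(Z_0)\,\mathcal H^n(dz)$, where $\rho_z$ is the uniform law on $\partial B_{|h|}(z)$. Distinct spheres meet in $\mathcal H^{d-1}$-null sets, and $\mathcal H^{d-1}(Z_0)<\infty$. Hence $\rho_z(Z_0)>0$ for only countably many $z$, and the integral vanishes.

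The next lemma extends [18, Theorem 7] and [3, Lemma 12] to moving points.

**Lemma 10.** *Let $x_N\to x$ and $x_N'\to x'$ in $W$, and put $q_N:=\frac N{w_N}\mathbb P(Y_N(x_N)=Y_N(x_N')=1)$.*

(a) *Conditions (B1) and (B2) hold.*

(b) *$\limsup_Nq_N\le\lambda_2(x,x')$.*

(c) *If (T) holds, $x=x'$ and $|x_N-x_N'|/r_N\to\infty$, then $q_N\to0$.*

(d) *For fixed $x_1,\dots,x_m\in W$ and $H:\{0,1\}^m\to\mathbb R$ with $H(0)=0$,*
$$\frac N{w_N}\,\mathbb EH\big((Y_N(x_j))_j\big)\to\int_{\mathbf K}\int_{\mathbb R^d}H\big((\mathbf 1_{x_j-Z(s)}(y))_j\big)f(y,s)\,\mathcal H^n(dy)\,Q(ds).$$

*Proof.* Put $K:=W_{\oplus1}$, and recall that $N/w=1/(b_kr^k)$. Count the ordered pairs of distinct grains with the first within distance $r$ of $x_N$ and the second within distance $r$ of $x_N'$. By (A3) and Lemma 2(a), for large $N$ their expected number is at most

$$Cr^k\int\mathcal H^n(\Xi(s))\,\xi_{x',K}(s,y,t)\,\mathbf 1\{y\in(x_N'-Z(t))_{\oplus r}\}\,dy\,Q_{[2]}(ds,dt)=o(r^k). \tag{9}$$

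The last step is dominated convergence, since $x'-Z(t)$ is closed and Lebesgue null.

For a nonnegative integer-valued variable $\nu$ we have $\mathbb E\nu-\mathbb E[\nu(\nu-1)]\le\mathbb P(\nu\ge1)\le\mathbb E\nu$. Hence, for $F=\{x_N\}$ or for a fixed finite set $F\subseteq W$, Campbell's formula and (9) give

$$\mathbb P\big(F\cap(\Theta_n)_{\oplus r}\ne\emptyset\big)=\int_{\mathbf K}\int_{(F-Z(s))_{\oplus r}}f(y,s)\,dy\,Q(ds)+o(r^k). \tag{10}$$

Let $\mu_{N,s}$ be the measure $f(y,s)\,dy/(b_kr^k)$ restricted to $(x_N-Z(s))_{\oplus r}$. By Lemma 2(b) and (A2), for $Q$-a.e. $s$ it converges weakly to $f(\cdot,s)\mathcal H^n|_{x-Z(s)}$. Its mass is at most a constant times $\mathcal H^n(\Xi(s))\xi_K(s)$. This bound is $Q$-integrable, and it justifies the passages to the limit below.

(a) By (10), $\frac Nw\mathbb P(Y_N(x_N)=1)\to\lambda(x)$. This holds for every convergent sequence and along every subsequence. So $\lambda$ is continuous and the convergence is uniform, which is (B1).

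If $Y_N$ is not constant on $W\cap B_{hr}(x)$, then the distance from $x$ to some grain lies in $((1-h)r,(1+h)r]$. For $h\le1/2$, Lemma 2(a),(c) bounds the expected number of such grains by
$$\int\xi_K(s)\big(|Z(s)_{\oplus(1+h)r}|-|Z(s)_{\oplus(1-h)r}|\big)\,Q(ds)\le C'hr^k.$$
This is (B2).

(b) The two points are reached either by one grain or by two distinct grains. So (9) gives

$$q_N\le\int\mu_{N,s}\big((x_N'-Z(s))_{\oplus r}\big)\,Q(ds)+o(1). \tag{11}$$

For each $\delta>0$, the set in the integrand eventually lies in the closed set $(x'-Z(s))_{\oplus\delta}$. Apply the portmanteau theorem, let $\delta\downarrow0$, and use the reverse Fatou lemma.

(c) Put $h_N:=x_N-x_N'$. Passing to a subsequence, assume that $h_N/|h_N|\to u$. By (11), it suffices to show that, for $Q$-a.e. $s$ and $Z=Z(s)$,

$$|Z_{\oplus r}\cap(Z_{\oplus r}+h_N)|=o(r^k). \tag{12}$$

Up to a null set, $Z$ is covered by countably many embedded $C^1$ manifolds $\Gamma_i$ of dimension $n$. Their tangent spaces agree almost everywhere on $Z\cap\Gamma_i$ with the approximate tangent spaces of $Z$. Fix $\varepsilon>0$. By (T) and inner regularity, there are finitely many disjoint compact sets $F_i\subseteq Z\cap\Gamma_i$ such that $u$ is not tangent to $\Gamma_i$ at any point of $F_i$, and $F:=\bigcup_iF_i$ satisfies $\mathcal H^n(Z\setminus F)<\varepsilon$.

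We claim that $F_{\oplus r}$ and $F_{\oplus r}+h_N$ are eventually disjoint. Otherwise, along a subsequence, there are $z_N,z_N'\in F$ with $|z_N-z_N'-h_N|\le2r$. Since $h_N\to0$, we may assume that they lie in the same $F_i$ and converge to the same point. Since $|h_N|/r\to\infty$, the direction of $z_N-z_N'$ tends to $u$. Then $u$ is tangent to $\Gamma_i$ at the limit point, a contradiction.

The left side of (12) is therefore at most $2(|Z_{\oplus r}|-|F_{\oplus r}|)$. By Lemma 2(b), this is at most $(2\varepsilon+o(1))b_kr^k$, which proves (12).

(d) If $H(u)=\max_{j\in J}u_j$ with $J\ne\emptyset$, apply (10) to $F=\{x_j:j\in J\}$, and apply Lemma 2(b) to $F-Z(s)$. These functions $H$ span all functions on $\{0,1\}^m$ that vanish at $0$. ∎

We first remove the non-overlap condition from [3, Corollaries 13, 16 and 17].

**Proposition 11.** *For any $x_1,\dots,x_m\in W$, the vector $(X_N(x_j))_j$ satisfies the LDP with speed $v_N$ and good rate function $\Lambda^*$, where*
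$$\Lambda(\gamma):=\int_{\mathbf K}\int_{\mathbb R^d}\psi\Big(\sum_j\gamma_j\mathbf 1_{x_j-Z(s)}(y)\Big)f(y,s)\,\mathcal H^n(dy)\,Q(ds).$$
*Moreover, $\sqrt{w_N}\,(\widehat\lambda_N(x_j)-\mathbb E\widehat\lambda_N(x_j))_j$ converges weakly to the centred Normal law with covariance matrix $(\lambda_2(x_j,x_l))_{j,l}$.*

*Proof.* The proof of (4) uses only (B1). By Lemma 10(d), the right side of (4) tends to $\Lambda(\gamma)$. This is a finite linear combination of the smooth functions $\psi(\sum_{j\in J}\gamma_j)$, so the Gärtner–Ellis theorem applies. The proof of (4) also remains valid for $v_N=1$, with $\psi(t)=t^2/2$. This gives convergence of the moment generating functions, and hence the Normal limit. ∎

We now come to the main theorem. Condition (B3) concerns only the window, the bandwidth and the speed. It holds with $\kappa=0$ if $W$ is finite or if $\log(1/r_N)=o(v_N)$. If $W$ is the closure of a bounded open set, it holds with $\kappa=d\lim_N\log(1/r_N)/v_N$ whenever this limit exists and is finite.

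**Theorem 12** (Functional large and moderate deviations). *Assume (B3).*

(i) *Let $\kappa=0$. Then $D_N$ satisfies the LDP in $(\mathcal G,d_H)$, with speed $v_N$ and the good rate function $\mathcal J$ in (2), if and only if (O) holds.*

(ii) *Let $\kappa>0$. Then the same LDP holds under (O) and (T).*

*When $v_N=w_N$, one may replace $X_N$ by $\widehat\lambda_N-\lambda$ in the definition of $D_N$.*

*Proof.* For sufficiency, Theorem 3 and Lemma 10(a) leave only (B4) to be checked. By (O), Lemma 10(b) and compactness, for every $\delta>0$,
$$\sup_{|x-x'|\ge\delta}\tfrac N{w_N}\,\mathbb P(Y_N(x)=Y_N(x')=1)\to0.$$
If $\kappa=0$, a diagonal argument gives $\ell_N\to0$, with $\ell_N\ge r_N$, satisfying the first part of (B4). The second part follows from (B3).

If $\kappa>0$, then $v_N=O(\log(1/r_N))$, so $\ell_N:=v_Nr_N\to0$. The first part of (B4) follows from (O), Lemma 10(b),(c) and compactness. The second holds because $\mathcal N(B_{\ell_N}(x),r_N)\le(1+2v_N)^d$.

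For necessity, let $\kappa=0$ and suppose that $\lambda_2(x,x')>0$ with $x\ne x'$. Apply Proposition 11 to this pair. Since $\psi(2)>2\psi(1)$,
$$\Lambda(1,1)=(\lambda(x)+\lambda(x'))\psi(1)+\lambda_2(x,x')\big(\psi(2)-2\psi(1)\big)>(\lambda(x)+\lambda(x'))\psi(1).$$
The vector $y:=\nabla\Lambda(1,1)$ has positive coordinates, and
$$\Lambda^*(y)=y_1+y_2-\Lambda(1,1)<I(x,y_1)+I(x',y_2).$$
Choose $\varepsilon\in(0,\min(y_1,y_2))$ with $\Lambda^*(y)<I(x,y_1-\varepsilon)+I(x',y_2-\varepsilon)$.

The sets $G$ containing both $(x,y_1-\varepsilon)$ and $(x',y_2-\varepsilon)$ form a closed subset of $\mathcal G$, on which $\inf\mathcal J>\Lambda^*(y)$. By Proposition 11, $D_N$ belongs to this subset with probability at least $e^{-v_N(\Lambda^*(y)+o(1))}$. So the upper bound of the LDP fails.

Finally, when $v_N=w_N$, the change of centring moves $D_N$ by at most $\|\mathbb E\widehat\lambda_N-\lambda\|_W$, which tends to $0$ by (B1). ∎

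Put $\overline\lambda:=\max_W\lambda$ and $\phi(t):=(\overline\lambda+t)\log(1+t/\overline\lambda)-t$ for $t\ge0$. The next result needs neither (O) nor (T).

**Corollary 13** (Uniform strong consistency). *If $Nr_N^k/\log N\to\infty$, then for every $t>0$,*
$$\lim_N\frac1{w_N}\log\mathbb P\big(\|\widehat\lambda_N-\lambda\|_W\ge t\big)=-\phi(t),$$
*and $\|\widehat\lambda_N-\lambda\|_W\to0$ almost surely.*

*Proof.* Take $v_N=w_N$. Since $\log(1/r_N)=O(\log N)$, (B3) holds with $\kappa=0$. The minimum of $I$ on $W\times\{-t,t\}$ is $\phi(t)$.

The upper bound for $\|X_N\|_W$ follows from Proposition 7 with $m=1$. The lower bound follows from Lemma 5(b), at a maximum point of $\lambda$ and at levels slightly above $t$. By (B1) and the continuity of $\phi$, we may centre at $\lambda$. The probabilities are summable, so the Borel–Cantelli lemma gives the last assertion. ∎

**Corollary 14** (Critical bandwidth). *Let $W$ be the closure of a bounded open set, and assume (O) and (T). If $w_N/\log N\to c\in(0,\infty)$, then*
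$$\|\widehat\lambda_N-\lambda\|_W\to\phi^{-1}\Big(\frac d{kc}\Big)>0\quad\text{in probability}.$$

*Proof.* Here $\log(1/r_N)\sim k^{-1}\log N$, so $\kappa=d/(kc)$ for $v_N=w_N$. By Theorem 12, $D_N\to G_\kappa$ in probability. The map $G\mapsto\max_{(x,y)\in G}|y|$ is continuous, and its value at $G_\kappa$ is $\phi^{-1}(\kappa)$. ∎

### 4.2. Confidence bands for the mean density

Let $W$ be the closure of a bounded open set, and put $L_N:=\log(1/r_N)$. For $c>0$, define the coverage probability

$$\pi_N(c):=\mathbb P\left(|\widehat\lambda_N(x)-\lambda(x)|\le c\sqrt{\widehat\lambda_N(x)\,L_N/w_N}\ \text{ for all }x\in W\right).$$

The ellipsoid of [3, Theorem 26] concerns finitely many points and involves bias coefficients that depend on the model. This band covers all of $W$ and contains no unknown quantity.

**Theorem 15.** *Assume that $w_N/L_N\to\infty$ and*

$$\|\mathbb E\widehat\lambda_N-\lambda\|_W=o\big(\sqrt{L_N/w_N}\big). \tag{13}$$

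(i) *If $c>\sqrt{2d}$, then $1-\pi_N(c)\le r_N^{\,c^2/2-d+o(1)}$.*

(ii) *If (O) and (T) also hold, then $1-\pi_N(c)=r_N^{\,c^2/2-d+o(1)}$ for $c>\sqrt{2d}$. For $c<\sqrt{2d}$, we have $\pi_N(c)=o(r_N^p)$ for every $p>0$.*

*Proof.* Take $v_N=L_N$, so that $\theta=0$ and $\kappa=d$. The functional $F(G):=\max_{(x,y)\in G}|y|/\sqrt{\lambda(x)}$ is continuous on $\mathcal G$.

Fix $u>0$. On $\{\|X_N\|_W\le u\}$ we have $\widehat\lambda_N/\lambda\to1$ uniformly. By (13), on this event,
$$\sup_{x\in W}\frac{|\widehat\lambda_N(x)-\lambda(x)|}{\sqrt{\widehat\lambda_N(x)L_N/w_N}}=F(D_N)+o(1),$$
with a deterministic bound on the error. By Proposition 7, the exponential rate of $\{\|X_N\|_W>u\}$ tends to infinity with $u$. So this supremum and $F(D_N)$ are exponentially equivalent.

If $F(D_N)\ge c'$, then $D_N$ meets the graph of $c'\sqrt\lambda$ or of $-c'\sqrt\lambda$. On these graphs $I=c'^2/2$. Proposition 7 with $m=1$, followed by $c'\uparrow c$, gives (i).

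Under (O) and (T), Theorem 12 and the contraction principle give an LDP for $F(D_N)$. Its rate function is $t^2/2-d$ for $t\ge\sqrt{2d}$, and $\infty$ for $t<\sqrt{2d}$. This proves (ii). ∎

We finally check (13) under smoothness assumptions of the type used in [3, 5]. Write $|\Phi_i|(Z)$ for the total variation of the $i$th curvature measure of $Z$, and put $K(s):=W_{\oplus(1+\operatorname{diam}Z(s))}$.

**Proposition 16.** *Assume the following:*

* *every $Z(s)$ has reach at least $R$, for some fixed $R>0$;*
* *$f(\cdot,s)$ is $C^1$ and $f+|\nabla f|\le\xi'(s)$ on $K(s)$, where $\int\xi'(s)\sum_{i=0}^n|\Phi_i|(Z(s))\,Q(ds)<\infty$;*
* *$g(\cdot,s,\cdot,t)\le\xi''(s,t)$ on $K(s)\times K(t)$, where $\int\mathcal H^n(\Xi(s))\mathcal H^n(\Xi(t))\,\xi''(s,t)\,Q_{[2]}(ds,dt)<\infty$.*

*Then $\|\mathbb E\widehat\lambda_N-\lambda\|_W=O(r_N)$. Hence (13) holds if $Nr_N^{k+2}=o(L_N)$. In particular, Theorem 15 applies to every bandwidth $r_N\asymp N^{-1/(k+2)}$.*

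*Proof.* By the assumption on $g$ and Lemma 2(a), the error in (10) for $F=\{x\}$ is $O(r^{2k})$, uniformly in $x\in W$.

Let $r<\min(R,1)$, and let $\Pi$ be the nearest-point projection onto $Z=Z(s)$. Federer's local Steiner formula [9, Theorem 5.6] states that, for continuous $\varphi$,
$$\int_{Z_{\oplus r}}\varphi(\Pi y)\,dy=\sum_{i=0}^db_{d-i}r^{d-i}\int\varphi\,d\Phi_i.$$
Comparison with Lemma 2(b) shows that, for $Q$-a.e. $s$, $\Phi_i=0$ for $i>n$ and $\Phi_n=\mathcal H^n|_Z$. Also $|f(x-y,s)-f(x-\Pi y,s)|\le r\xi'(s)$ for $y\in Z_{\oplus r}$. Therefore
$$\left|\int_{Z_{\oplus r}}f(x-y,s)\,dy-b_kr^k\int_Zf(x-z,s)\,\mathcal H^n(dz)\right|\le Cr^{k+1}\xi'(s)\sum_{i=0}^n|\Phi_i|(Z).$$
Integrating over $s$ and dividing by $b_kr^k$ gives a bias of order $r+r^k=O(r)$. ∎

**Remark 17.** The band in Theorem 15 has coverage tending to one for $c>\sqrt{2d}$. We do not calibrate it to a prescribed limit in $(0,1)$, although part (ii) shows that, under (O) and (T), any such calibration of $c$ must tend to $\sqrt{2d}$. We also leave open the rate function of the whole graph when (O) fails, and whether (T) can be omitted from Theorem 12(ii).
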